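# When Is the Multiscale Scan Objective Unimodal? A Sharp Threshold for Sparse Square Submatrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an $N\times N$ Gaussian matrix containing a $k\times k$ submatrix of mean $\theta$, where $k=N^{\alpha+o(1)}$ is unknown. Liu and Arias-Castro localize the submatrix by maximizing a penalized scan over sizes. They ask when this objective is unimodal, as their golden section search requires. We show that for every $\alpha<1$ the objective has a growing number of local maxima, relative to the four adjacent sizes, when $\theta$ stays below
$$(1-\sqrt\alpha)\left(\tfrac98\log N\,\log\log N\right)^{1/4}$$
by a fixed factor. This bound is sharp, including the constant, when $\alpha\le1/100$, $k$ exceeds every power of $\log N$, and the size bounds of the search lie between $k$ and $k^{5/4}$. Unimodality thus needs a diverging signal, although exact recovery only needs $\theta$ of order $\sqrt{\log N/k}$. For subpolynomial sizes and exact scan values, we also show that an overestimate of the size makes the golden section search fail at signal strengths where the multiscale scan succeeds.

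## 1 Introduction

A scan for an elevated submatrix of unknown size involves two optimizations. The inner one finds the best submatrix of each size, and the outer one compares the sizes. The difficulty of the inner problem is well documented. This paper concerns the shape of the outer one.

### 1.1 Submatrix localization with unknown size

We observe an $N\times N$ matrix $\mathbf X$ with entries
$$X_{ij}=\theta\,1_{\{(i,j)\in I^*\times J^*\}}+\varepsilon_{ij},\tag{1}$$
where $\theta\ge0$, $|I^*|=|J^*|=k$, and the $\varepsilon_{ij}$ are IID standard normal. For known $k$, with $k\to\infty$ and $k=o(N)$, Butucea, Ingster and Suslina (2015) showed that the sharp threshold for exact recovery is
$$\theta_0=k^{-1/2}\max\left\{\sqrt{2\log k}+\sqrt{2\log(N-k)},\ 2\sqrt{\log(N/k)}\right\}.$$

For unknown $k$, Liu and Arias-Castro (2019) maximize a penalized scan $f_{\mathbf X}(m,n)$ over sizes $(m,n)$. They obtain exact recovery above a constant multiple of $\theta_0$. To avoid visiting every size, they propose a golden section search on a box $[\bar m]\times[\bar n]$, which presumes that $f_{\mathbf X}$ is unimodal there. They support this by simulation and leave open when it is true.

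**Contribution 1** (The unimodality threshold). For $k=N^{\alpha+o(1)}$ with $\alpha<1$, we prove that unimodality requires $\theta$ of order at least $(\log N\log\log N)^{1/4}$. We match this bound, with its constant, when $\alpha\le1/100$, $\log k\gg\log\log N$ and $k\le\bar m,\bar n\le k^{5/4}$.

**Contribution 2** (A lower bound for the search). When $k\to\infty$ and $3k\le\bar m=\bar n=N^{o(1)}$, we prove that the golden section search with exact scan values needs a signal of order at least $\theta_0\sqrt{\bar m/k}$. It therefore does not inherit the adaptivity of the statistic it is meant to compute.

### 1.2 More related work

We know of no earlier bound on the unimodality threshold in either direction. The closest work is that of Bhamidi, Dey and Nobel (2017). Under pure noise, they obtain a Gumbel limit for the best square submatrix of side at most $c\log N/\log\log N$. They also count the fixed points, at a fixed size, of the LAS algorithm of Shabalin et al. (2009). Our question requires comparing global optima at adjacent sizes, and the decisive sizes have a diverging aspect ratio.

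Optima of a given size are also studied by Sun and Nobel (2013), Gamarnik and Li (2018), Erba et al. (2024), Hegade and Kızıldağ (2025) and Stojnic (2026). For statistical limits, see Hajek, Wu and Xu (2017) on recovery, and Knight and Chhor (2026) and Goswami and Mukherjee (2026) on detection. The idea of truncating a second moment on all sub-blocks, used in Lemma 1, comes from Butucea and Ingster (2013).

### 1.3 Content

Section 2 defines the objective and the search. Section 3 states the results and explains the threshold. Section 4 contains the proofs, and Section 5 discusses what remains open.

## 2 The objective and the search

Write $X(B)$ for the sum of the entries of $\mathbf X$ over $B$. The objective of Liu and Arias-Castro is $f_{\mathbf X}(m,n)=T_{\mathbf X}(m,n)-\lambda_{m,n}$, where
$$T_{\mathbf X}(m,n)=\max_{|I|=m,\,|J|=n}\frac{X(I\times J)}{\sqrt{mn}},\qquad \lambda_{m,n}=\sqrt{2\log\left[N^2\binom Nm\binom Nn\right]}.$$

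The *neighbors* of $(m,n)$ are those of $(m\pm1,n)$ and $(m,n\pm1)$ that lie in the box $[\bar m]\times[\bar n]$. A size is a *local maximum* if no neighbor has a larger value of $f_{\mathbf X}$. It is *strict* if every neighbor has a smaller value. We call $f_{\mathbf X}$ *unimodal* if it has exactly one local maximum.

Let $\phi=(\sqrt5-1)/2$. When $\bar m=\bar n$, the golden section search first evaluates $f_{\mathbf X}$ on $\{m_1,m_2\}^2$, where $m_1=\phi^2\bar m+O(1)$ and $m_2=\phi\bar m+O(1)$. If $(m_2,m_2)$ gives the largest value, the rest of the search is confined to $[m_1,\bar m]^2$.

## 3 Theoretical properties

Limits are as $N\to\infty$, and "w.h.p." means with probability tending to one.

### 3.1 Unimodality

Suppose that $\log k/\log N\to\alpha\in[0,1)$, and set
$$\theta_{\rm u}=(1-\sqrt\alpha)\left(\tfrac98\log N\,\log\log N\right)^{1/4}.$$

**Theorem 1** (Lower bound). *Consider model (1) with $\log N\le\bar m,\bar n\le N$. If $\limsup\theta/\theta_{\rm u}<1$, there is $c>0$ such that w.h.p. $f_{\mathbf X}$ has at least $(\log N)^c$ strict local maxima.*

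**Theorem 2** (Matching upper bound). *Consider model (1) with $\alpha\le1/100$, $\log k/\log\log N\to\infty$ and $k\le\bar m,\bar n\le k^{5/4}$. If $\liminf\theta/\theta_{\rm u}>1$, then w.h.p. $(k,k)$ is the only local maximum of $f_{\mathbf X}$.*

*Remark.* For $\alpha>0$ we have $\theta_{\rm u}/\theta_0=N^{\alpha/2+o(1)}$, so the gap between recovery and unimodality is polynomial. On the other hand, $\theta_{\rm u}$ is far below the level $\sqrt{\log N}$ at which individual entries stand out.

*Proof strategy.* Let $L=\log N$ and $\ell=\log L$, and parametrize sizes as
$$m=aL/\ell,\qquad n=b\sqrt{L/\ell}.\tag{2}$$
Because of the factor $N^2$ in the penalty, the objective under pure noise drifts upward as $m$ or $n$ increases. A local maximum needs an exceptional submatrix that overcomes this drift, which happens at a given size with probability about $L^{-1/a}$. There are about $L^{3/2}$ sizes on the scale (2), so we need $a>2/3$.

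The exceptional submatrix must also fail to pass its advantage to the size $(m+1,n)$. The expected number of rows that would extend it successfully is about $L^\chi$, where
$$\chi=\frac12+\frac1a-\frac{b^2}{4a^2}.$$
So we also need $b^2>2a^2+4a$. The thinnest spurious maxima therefore have width
$$n_{\rm c}=\tfrac{4\sqrt2}3\sqrt{L/\ell}.$$
The signal overtakes the noise at width $n$ when $\theta\sqrt n+\sqrt{2\log k}>\sqrt{2L}$, and
$$\theta_{\rm u}\sqrt{n_{\rm c}}=(1-\sqrt\alpha)\sqrt{2L}.\tag{3}$$

### 3.2 The golden section search

**Theorem 3** (Failure of the search). *Consider model (1) with $\bar m=\bar n\to\infty$, $\log\bar m=o(\log N)$ and $k\le\bar m/3$. If*
$$\limsup\frac{\theta k}{\sqrt{\bar m\log N}}<\phi,$$
*then w.h.p. the golden section search, run with exact values of $f_{\mathbf X}$, discards $(k,k)$ in its first iteration.*

*Remark.* When $k\to\infty$, this failure level is $(\phi/2+o(1))\,\theta_0\sqrt{\bar m/k}$. It exceeds $\theta_0$ once $\bar m\ge11k$, and it exceeds every fixed multiple of $\theta_0$ when $\bar m/k\to\infty$.

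## 4 Proofs

### 4.1 Notation and standard facts

The positive constants $c,C$ may change from line to line. Estimates are uniform over the sizes under consideration. The standard normal density and tail are $\varphi$ and $\bar\Phi$. Put $z=\sqrt{2L}$ and $h_m=\log\binom Nm$. For a size $(m,n)$, write
$$h=h_m+h_n,\qquad \mu=\sqrt{2h},\qquad \beta=\frac\mu{\sqrt m},\qquad \nu=\frac\mu{2(m+n)},\qquad \lambda=\lambda_{m,n}=\sqrt{2h+4L}.$$
Primes refer to a second size $(m',n')$.

We often use $m\log(N/m)\le h_m\le mL$. If $cL/\ell\le m\le L^3$, $n\le C\sqrt{L/\ell}$, and $v>0$ satisfies $v^2/2=h+O(m\ell)$, this gives
$$v/\sqrt m=z+x+O(\ell/z),\qquad\text{where } x:=\frac nm\sqrt{L/2}=O(\sqrt\ell).\tag{4}$$
We also use that the fraction of $m$-subsets of $[N]$ meeting a given $j$-set in $s$ points is at most $(mj/N)^s$.

Let $Z(B)=\varepsilon(B)/\sqrt{|B|}$, with $Z(\emptyset)=0$. Define $T_\varepsilon$ and $f_\varepsilon$ from the noise matrix, so that $f_\varepsilon\le f_{\mathbf X}$. A submatrix is *pure* if it is disjoint from $I^*\times J^*$, and *mixed* otherwise. For an $s\times t$ sub-block of an $m\times n$ submatrix, set
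$$\sigma=\frac sm,\quad \tau=\frac tn,\quad p=\sigma\tau,\quad \mathcal M=s(1-\tau)+t(1-\sigma),\quad d=\min(s,m-s)+\min(t,n-t).$$
Note that $s+t=p(m+n)+\mathcal M$.

We rely on the following facts.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(F2)** If $G$ is a standard normal vector conditioned on a convex set and $e$ is a unit vector, then $\mathbb P(|\langle e,G-\mathbb EG\rangle|>v)\le2\exp(-v^2/2)$. This follows from the convex domination theorem of Hargé (2004).
- **(F3)** A centered Gaussian vector satisfies $\mathbb P(\max_i|G_i|\le v)\ge\prod_i\mathbb P(|G_i|\le v)$ (Šidák, 1967).
- **(F4)** Suppose each event $A_J$ depends only on the columns in $J$. The probability that none occurs is at most $\exp(-\sum_J\mathbb P(A_J))+b_1+b_2$. Here $b_1$ sums $\mathbb P(A_J)\mathbb P(A_{J'})$ over intersecting pairs, and $b_2$ sums $\mathbb P(A_J\cap A_{J'})$ over distinct intersecting pairs (Arratia, Goldstein and Gordon, 1989).
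- **(F5)** If $U\ge0$ is log-concave with mean at most $\xi$, then $\mathbb E(U-v)_+\le\xi e^{-v/\xi}$ for $v\ge0$. Indeed, its survival function is submultiplicative, so $\mathbb E(U-v)_+\le\xi\,\mathbb P(U>v)$, and this differential inequality integrates to the claim.

### 4.2 Three lemmas

Let $\omega$ satisfy $\ell\le\omega=o(L)$. We take $\omega=\ell$ except in the proof of Theorem 3.

For $m,n\le e^\omega$, call an $m\times n$ submatrix $B$ *regular* if every sub-block $D$ satisfies
$$|\varepsilon(D)-p\,\varepsilon(B)|\le\sqrt{3\omega d\,p(1-p)mn}.$$
The linear form on the left has variance $p(1-p)mn$, is independent of $Z(B)$, and vanishes when $d=0$. At most $4(d+1)e^{\omega d}$ sub-blocks have a given $d$. Hence $B$ is regular with probability $1-o(1)$, independently of $Z(B)$.

**Lemma 1** (Overlaps). *Let $m,n\le e^\omega$ and $n\le2m$. Fix $s,t$ and $K\ge1$ such that*
$$\min(s,m-s)\le K\mathcal M,\qquad 6\omega(K+2)^2h/m\le0.8L^2.\tag{5}$$
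*Then $d\le(K+2)\mathcal M$ and $\omega d=o(L)\mathcal M$.*

*Condition on the noise in a regular $m\times n$ submatrix $B$ with $Z(B)^2/2\le h+O(\omega)$. For $v'\ge0$, the expected number of $m'\times n'$ submatrices $B'$ that share exactly $s$ rows and $t$ columns with $B$ and have $Z(B')\ge v'$ is at most*
$$\binom{m'}s\binom{n'}t\exp\left(h'-v'^2/2-L\mathcal M/10+O(\omega)\right).$$
*The first condition in (5) always holds for $K=\max(1,m/n)$. If $t<n$, it also holds for $K=\sqrt m$.*

*Proof.* The quantity $\sigma(1-\tau)+\tau(1-\sigma)$ is at least $\min(\sigma,1-\sigma)$ and at least $\min(\tau,1-\tau)$. This justifies $K=\max(1,m/n)$ and gives $\min(t,n-t)\le2\mathcal M$. If $t<n$ then $s\le n\mathcal M$, and taking the better of the two bounds justifies $K=\sqrt m$.

It follows that $d\le(K+2)\mathcal M$ and
$$mp(1-p)\le s(1-\tau)+\min(s,m-s)\le(K+1)\mathcal M.$$
Since (5) forces $K=O(\sqrt{L/\omega})$, we get $\omega d=o(L)\mathcal M$. For $D=B\cap B'$, regularity and (5) give
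$$\frac{Z(D)^2}2\le p\frac{Z(B)^2}2+|Z(B)|\sqrt{3\omega d\,p(1-p)}+\frac32\omega d\le ph+0.896L\mathcal M+O(\omega).$$
As $Z(B')^2\le Z(D)^2+Z(B'\setminus D)^2$, the conditional probability that $Z(B')\ge v'$ is at most $\exp(Z(D)^2/2-v'^2/2)$.

The number of choices of $B'$ is at most
$$\binom ms\binom nt\binom{N-s}{m'-s}\binom{N-t}{n'-t}\le e^{\omega d+h'-h_s-h_t}\binom{m'}s\binom{n'}t.$$
Finally, $j\mapsto h_j$ is concave and $h_0=0$, so
$$h_s+h_t-ph\ge\sigma(1-\tau)h_m+\tau(1-\sigma)h_n\ge(L-\omega)\mathcal M.$$
Combining these bounds proves the lemma. ∎

Set $\kappa^2=(\log k+10\omega)/(L-3\omega)$, so that $\kappa\to\sqrt\alpha$. Put $\Delta=\theta\sqrt{mn}-(1-\kappa)\mu$.

**Lemma 2** (Mixed submatrices). *W.h.p., every mixed $m\times n$ submatrix $B$ with $m,n\le e^{3\omega}$, having $s$ planted rows and $t$ planted columns, satisfies*
$$X(B)/\sqrt{mn}\le\mu+p\Delta-(1-\kappa)\nu\mathcal M.\tag{6}$$
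*Here $\nu\sim L/\mu$. If $\Delta\le-c\mu$, the right side is at most $\mu-c'(s+t)\nu$ for some $c'>0$.*

*Proof.* Let $D=B\cap(I^*\times J^*)$, $E_1=Z(D)^2/2$ and $E_2=Z(B\setminus D)^2/2$. There are at most $k^{s+t}$ choices of $D$, and at most $\exp(h-(s+t)(L-\log k-3\omega))$ choices of $B$. Each of $E_1$ and $E_1+E_2$ exceeds $v$ with probability at most $e^{-v}$. A union bound, which includes the at most $e^{12\omega}$ values of $(m,n,s,t)$, gives w.h.p.
$$E_1\le(s+t)(\log k+7\omega),\qquad E_1+E_2\le h-(s+t)(L-\log k-10\omega).$$

Put $e_i=E_i/h$ and $w=(s+t)/(m+n)$. Since $L-3\omega\le h/(m+n)\le L$, we have $e_1\le\kappa^2w$ and $e_1+e_2\le1-(1-\kappa^2)w$. Therefore
$$\frac{Z(B)}\mu\le\sqrt{pe_1}+\sqrt{(1-p)e_2}\le\frac{\kappa p+e_1/\kappa+1-p+e_2}2\le1-(1-\kappa)\frac{p+w}2.$$
Adding the signal $p\theta\sqrt{mn}$ and using $w=p+\mathcal M/(m+n)$ gives (6). The last claim follows from $p\mu+\nu\mathcal M\ge(s+t)\nu$. ∎

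For two sizes, put $\delta=\lambda'-\lambda$. The levels $v$ and $v+\delta$ give the same value of the objective. Since $h'-h=\delta(\lambda+\delta/2)$,
$$h'-(v+\delta)^2/2=h-v^2/2+\delta(\lambda-v).\tag{7}$$
The last term is the drift described in the proof strategy.

**Lemma 3** (One more row). *Let $a,b$ in (2) lie in a compact subset of $(0,\infty)$, and let $v>0$ satisfy $v^2/2=h+O(\ell)$. For each neighbor, $|\delta|(\lambda-v)\sim\ell/a$. For the neighbor $(m+1,n)$, the level*
$$z^*(v)=\sqrt{m+1}\,(v+\delta)-\sqrt m\,v$$
*satisfies $N\bar\Phi\big(z^*(v)+O(1/z)\big)=L^{\chi+o(1)}$.*

*Proof.* The first claim follows from $|\delta|\sim L/\lambda$, $\lambda-v\sim2L/\lambda$ and $\lambda^2\sim2mL$. By (4),
$$z^*=\frac{z+x}2+\frac L{z+x}+o(1)=z+o(1).$$
Rotating the vector $(v,z^*)$ gives the identity
$$v^2+z^{*2}=(v+\delta)^2+\tfrac m{m+1}\left(v/\sqrt m-z^*\right)^2.$$
With (7), this yields $z^{*2}/2=L-\ell-\ell/a+x^2/2+o(\ell)$. Now use $x^2/2=\ell b^2/(4a^2)$ and $\bar\Phi(z^*)\sim\varphi(z^*)/z$. ∎

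### 4.3 Proof of Theorem 1

By (3), we can choose a small closed square of pairs $(a,b)$ near $(2/3,4\sqrt2/3)$ and a constant $g<3/2$ such that, throughout the square,
$$1/g<a<0.7,\qquad \chi<0,\qquad \theta\sqrt n\le(1-\sqrt\alpha-c)z.$$
Let $\mathcal W$ be the corresponding set of sizes, so that $|\mathcal W|=L^{3/2-o(1)}$. On $\mathcal W$, condition (5) holds with $K=m/n$. Indeed, the left side of its second inequality is $(6a^2/b^2+o(1))L^2$, and $b^2/(4a^2)>1/2+1/0.7$.

For each size in $\mathcal W$, define $v$ by $e^h\bar\Phi(v)=L^{-g}$. Call a submatrix $B$ of that size a *candidate* if it is regular and $v\le Z(B)\le v+1/v$. The expected number of candidates is
$$Q\asymp|\mathcal W|L^{-g}=L^{3/2-g-o(1)}.$$

*There are many candidates.* Consider two distinct overlapping submatrices with sizes in $\mathcal W$, labeled so that their intersection has $\mathcal M\ge\mathcal M'$. One of $d,d'$ is positive, so $\mathcal M\ge c\sqrt{\ell/L}$. Also $\log[\binom{m'}s\binom{n'}t]\le\ell d'=o(L)\mathcal M$. By Lemma 1, the expected number of overlapping pairs of distinct candidates is at most $L^{O(1)}e^{-c\sqrt{L\ell}}=o(1)$.

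Disjoint submatrices are independent, so Chebyshev's inequality gives $(1+o(1))Q$ candidates w.h.p. The expected number of pairs of candidates with the same size is $O(QL^{-g})+o(1)=o(Q)$.

*Most candidates beat their neighbors.* Call a candidate $B$ *spoiled* if some $B'$ of a neighboring size has $Z(B')\ge v+\delta$. Given the noise in $B$, we bound the expected number of such $B'$.

- Those disjoint from $B$ contribute at most $e^{h'}\bar\Phi(v+\delta)\le L^{1/a-g+o(1)}$, by (7) and Lemma 3.
- Those that overlap $B$ without containing it have $d\ge1$ and $\binom{m'}s\binom{n'}t\le L^{d+2}$. By Lemma 1 they contribute at most $e^{-c\sqrt{L\ell}}$.
- If $B'$ is $B$ with one more row, the normalized sum of that row must exceed $z^*(v)-\sqrt m/v$. These contribute at most $L^{\chi+o(1)}$, by Lemma 3.
- If $B'$ is $B$ with one more column, the normalized sum of that column must exceed $v/(3\sqrt n)\gg z$. These contribute $o(1)$.

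All four terms tend to zero. Hence w.h.p. there are at least $Q/2$ unspoiled candidates with distinct sizes.

*The signal does not interfere.* On $\mathcal W$ and its neighbors we have $\Delta\le-c\mu$. By Lemma 2, mixed submatrices of a neighboring size have normalized sum at most $\mu'-cL/\mu'$. This is below $v+\delta=\mu'+O(\ell/\mu')$. So the size of an unspoiled candidate satisfies
$$f_{\mathbf X}(m,n)\ge v-\lambda>f_{\mathbf X}(m',n')$$
for all four neighbors. ∎

### 4.4 Proof of Theorem 3

Take $\omega=\ell+\log\bar m$, so that $\kappa\to0$. At each of the four sizes in $\{m_1,m_2\}^2$,
$$2\nu\sqrt{mn}\ge(\phi-o(1))\sqrt{\bar mL}.$$
Since $st\le k(s+t)/2$, the right side of (6) is at most
$$\mu+(s+t)\left(\frac{\theta k}{2\sqrt{mn}}-(1-\kappa)\nu\right)\le\mu.$$
A union bound gives $Z(B)^2/2\le h+\omega$ for all submatrices of these sizes. As $\lambda-\mu\sim2L/\mu$, w.h.p. $f_{\mathbf X}\le-(2-o(1))L/\mu$ at all four sizes.

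At $(m_2,m_2)$, define $v$ by $e^h\bar\Phi(v)=L$, so that $v^2/2=h+O(\omega)$. The number of regular submatrices with $v\le Z(B)\le v+1/v$ has mean of order $L$. By Lemma 1 with $K=1$, the expected number of distinct overlapping pairs among them is at most $e^{O(\omega)-cL}$. Chebyshev's inequality shows that one exists w.h.p., so $f_{\mathbf X}(m_2,m_2)\ge-(2+o(1))L/\mu$.

The value of $\mu$ at $(m_2,m_2)$ exceeds its other three values by a fixed factor. Thus $(m_2,m_2)$ wins the comparison. Since $k\le\bar m/3<m_1$, the true size is discarded. ∎

### 4.5 Thin submatrices of the noise

Fix any constant $C_0$. Call a size *thin* if $m\le L^3$ and $n\le\min(2m,C_0\sqrt{L/\ell})$. For thin sizes, $\mu$ is too crude an approximation of $T_\varepsilon$. We optimize over rows exactly and count column sets instead.

For $Y\in\mathbb R^N$, let $W(Y)$ be the sum of its $m$ largest coordinates, divided by $\sqrt m$. With $Y^J_i=\varepsilon(\{i\}\times J)/\sqrt n$, we have $T_\varepsilon(m,n)=\max_{|J|=n}W(Y^J)$.

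Let $G_1,\dots,G_N$ be IID standard normal, let $\bar G$ be the mean of the first $m$, and let $\Xi=\max_{i>m}G_i$. Since $\bar G$ is independent of the residuals $G_i-\bar G$, $i\le m$, the density of $W(G)$ at $v$ is
$$e^{h_m}\varphi(v)\,\pi(v/\sqrt m),\qquad \pi(q)=\mathbb E\,\pi_0(q-\Xi),\qquad \pi_0(q)=\mathbb P\Big(\min_{i\le m}(G_i-\bar G)\ge-q\Big).\tag{8}$$
Both $\pi$ and $\pi_0$ are nondecreasing, and they are log-concave by (F1). Let $\bar F$ be the survival function of $W(G)$. As $\pi$ is nondecreasing, the hazard rate of $W(G)$ at $v$ is at most $\varphi(v)/\bar\Phi(v)\le v_++1$.

Define $y$, $u=u_{m,n}$ and $\bar u$ by
$$N\bar\Phi(y)=L^5,\qquad e^{h_n}\bar F(u)=\Lambda:=e^{\sqrt\ell},\qquad \bar u=\sqrt{2h+8\ell}.$$
Then $L-6\ell\le y^2/2\le L-5\ell$, and so $y<\beta$. Except with probability $e^{-L^4}$, more than $m$ coordinates of $G$ exceed $y$. We also have
$$h-8m\ell\le u^2/2\le h.\tag{9}$$
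The upper bound holds because $e^{h_n}\bar F(\mu)\le1$. If $h/m\le L+2\ell$, the lower bound follows from $u\ge y\sqrt m$. Otherwise take $q>z$ with $q^2/2=h/m-2\ell$. Considering the event that exactly $m$ coordinates exceed $q$ gives $e^{h_n}\bar F(q\sqrt m)\ge\frac12e^h\bar\Phi(q)^m\ge\Lambda$.

**Lemma 4** (Perturbing some rows). *Fix a thin size and $A\subset[N]$. Suppose that the coordinates of $Y$ outside $A$ can be coupled to lie below IID standard normals that are independent of $(Y_i)_{i\in A}$. Let $V=\sum_{i\in A}(Y_i-y)_+$. For $\gamma\in[0,1]$ and $\psi=\gamma(\beta+1)$,*
$$\mathbb P(W(Y)\ge u)\le\bar F(u)^\gamma\,\mathbb Ee^{\psi V}+e^{-L^4}.$$

*Proof.* Extend the dominating variables to a standard normal vector $G$ independent of $V$. If at least $m$ coordinates of $G$ exceed $y$, they can replace the selected coordinates in $A$, and so $W(Y)\le W(G)+V/\sqrt m$. The hazard bound gives
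$$\bar F(u-V/\sqrt m)\le\min\{1,\bar F(u)e^{(\beta+1)V}\}\le\bar F(u)^\gamma e^{\psi V}.\qquad∎$$

**Lemma 5** (The thin optimum). *W.h.p., $u\le T_\varepsilon(m,n)\le\bar u$ at all thin sizes.*

*Proof.* There are at most $L^{7/2}$ thin sizes, so the upper bound is a union bound. For the lower bound we construct events $A_J\subset\{u\le W(Y^J)\le\mu\}$ with $\sum_J\mathbb P(A_J)\ge c\Lambda$ and $b_2\le N^{-c}$. Since $b_1\le\Lambda^2n^2/N$, (F4) then finishes the proof. Below, $I$ is the set of the $m$ largest coordinates of $Y^J$.

*Case 1: $m\le L/(1000\ell)$.* Let $A_J$ require in addition that $I\times J$ is regular. Fixing $I$ and imposing $u\le W\le\mu$ conditions the noise on a convex set. This set is invariant under permutations of $I$ and of $J$, so the forms defining regularity remain centered. By (F2), regularity still has probability $1-o(1)$.

To bound $b_2$, drop the requirement that the chosen rows are the largest, and apply Lemma 1 with $K=\sqrt m$. Here $1\le t<n$, so $\mathcal M\ge1/2$. By (9),
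$$b_2\le\exp\left(16m\ell-L/25+O(\ell)\right)\le N^{-c}.$$

*Case 2: $m>L/(1000\ell)$.* Put $U_i=Y^J_i-y$, $\xi=\beta-y$ and $w=\beta/(6n)$. Then
$$0<\xi\le(nL/m+6\ell)/y=O(\sqrt\ell),\qquad w\ge c\sqrt\ell.$$
There is a constant $c_1>0$ such that $m\xi e^{-w/\xi}\le(1-2c_1)nL/\beta$. Indeed, if $m\le nL/\ell^2$, then $m\xi\le(1+o(1))nL/\beta$ and $w/\xi\ge c$. Otherwise $w/\xi\ge L^{1/3}$.

Let $A_J$ require in addition that
$$0\le U_i\le5\xi\ell\ \text{ for all }i\in I,\qquad \sum_{i\in I}(U_i-w)_+\le(1-c_1)nL/\beta.\tag{10}$$
The condition $\min_IU_i\ge0$ fails with probability at most $e^{-L^4}=o(\bar F(u))$. Given this condition, the set $I$, and $u\le W\le\mu$, each $U_i$ with $i\in I$ is log-concave by (F1) and has mean at most $\xi$ by symmetry. By (F5) and Markov's inequality, (10) then has probability at least $c_1-o(1)$.

Now let $|J\cap J'|=t$ with $1\le t<n$. Then $Y^{J'}=\tau Y^J+\sqrt{1-\tau^2}\,G$, with $G$ standard normal and independent of $Y^J$. Given $I$ and $(U_i)_{i\in I}$, the other coordinates of $Y^J$ are IID normals truncated from above. So Lemma 4 applies conditionally to $Y^{J'}$, with $A=I$.

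Take $\gamma=1$ if $\tau\le1/2$, and $\gamma=3/4$ otherwise. Then $y-\psi(1+\tau)/2\ge\beta/5$. For $i\in I$, the conditional expectation satisfies
$$\log\mathbb Ee^{\psi(Y^{J'}_i-y)_+}\le\log\left(1+e^{\psi[U_i-(1-\tau)\beta/5]}\right)\le\psi\,\big(U_i-(n-t)w\big)_++L^{-5},$$
where we used $\log(1+e^v)\le(v+5\ell)_++L^{-5}$.

If $(n-t)w\ge5\xi\ell$, this gives $\mathbb Ee^{\psi V}\le2$. Otherwise $n-t=o(n)$, and (10) gives $\mathbb Ee^{\psi V}\le N^{\frac34(1-c_1+o(1))n}$. We now sum $\mathbb P(A_{J'}\mid A_J)$ over the $J'$ with a given $t$.

- If $\tau\le1/2$, there are at most $e^{h_n}(n^2/N)^t$ sets, and the sum is $O(\Lambda n^2/N)$.
- If $\tau>1/2$, there are at most $2^nN^{n-t}$ sets, while $\bar F(u)^{3/4}=N^{-(3/4-o(1))n}$. In both of the situations above, the sum is at most $N^{-cn}$.

The terms $e^{-L^4}$ are negligible, so $b_2\le N^{-c}$. ∎

**Lemma 6** (No thin local maxima). *Fix $\eta\in(0,1)$. W.h.p., at every thin size with $n\le m$ and with either $m\le L/(2\ell)$ or $n\le(1-\eta)n_{\rm c}$,*
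$$f_\varepsilon(m,n)<\max\{f_\varepsilon(m,n+1),\,f_\varepsilon(m+1,n)\}.$$

*Proof.* We work on the event of Lemma 5, with $C_0+1$ in place of $C_0$. Let $\delta=\lambda_{m,n+1}-\lambda$. If $f_\varepsilon(m,n)\ge f_\varepsilon(m,n+1)$, then some $J$ has $u_{m,n+1}-\delta\le W(Y^J)\le\bar u$.

For $v\le\bar u$, the log-concavity of $\pi$ shows that the ratio of the density (8) at $v$ to that at $v+\delta$ is at most $e^{\delta(\bar u+\delta/2)}R$, where
$$R=\frac{\pi(\bar u/\sqrt m)}{\pi((\bar u+\delta)/\sqrt m)}\le1.$$
Since $h_{n+1}-h_n=\delta(\lambda+\delta/2)$, such a $J$ exists with probability at most
$$\Lambda R\,e^{-\delta(\lambda-\bar u)}\le\Lambda R\exp\left(-\frac{(1-o(1))L}{m+n+3}\right).\tag{11}$$

Choose $a_0\in(1/2,2/3)$ with $2a_0^2+4a_0>\frac{32}9(1-\eta)^2$. We split the sizes into three groups, using $a$ from (2) and $x$ from (4).

*Sizes with $a\le a_0$.* There are at most $L^{3/2}$ of them, and (11) is at most $L^{-1/a_0+o(1)}$. The sum tends to zero.

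*Sizes with $a>a_0$ and $x^2\le\ell/2$.* Let $q=\bar u/\sqrt m=z+x+o(1)$. Since $\bar G$ is independent of the residuals and is nonnegative with probability $1/2$, we have $\pi_0(r)\le2(1-\bar\Phi(r))^m$ for every $r$. Hence
$$\pi(q)\le\pi_0(q-y)+e^{-L^4}\le3e^{-m\bar\Phi(x+1)}.$$
A union bound gives $\pi(q+3\sqrt\ell)\ge1/2$. Since $\log\pi$ is concave and $\delta/\sqrt m\asymp\sqrt L/m=o(1)$,
$$-\log R\ge\frac{c\sqrt L}{m\sqrt\ell}\left(m\bar\Phi(x+1)-2\right)\ge L^{1/4-o(1)}.$$
The sum of (11) over these sizes tends to zero.

*Sizes with $a>a_0$ and $x^2>\ell/2$.* Here $n\le(1-\eta)n_{\rm c}$. The pair $(a,b)$ stays in a compact subset of $(0,\infty)^2$, and $\chi\ge c$ by the choice of $a_0$.

If $f_\varepsilon(m,n)\ge f_\varepsilon(m+1,n)$, the optimal $J$ has $u\le W(Y^J)\le\bar u$, and all its unselected rows lie below $z^*=z^*(\bar u)$. Given $W(Y^J)=q\sqrt m$, where $q=z+x+o(1)$, the last event has probability
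$$\frac{\mathbb E[\pi_0(q-\Xi);\ \Xi\le z^*]}{\pi(q)}\le\frac{\pi_0(q-y)\exp(-L^{\chi-o(1)})+e^{-L^4}}{\pi_0(q-z)/2},$$
by Lemma 3. By (F3), $-\log\pi_0(q-z-1)\le3m\bar\Phi(x-2)$. The concavity of $\log\pi_0$ then gives
$$\log\frac{\pi_0(q-y)}{\pi_0(q-z)}\le3(z-y)\,m\,\bar\Phi(x-2)=L^{\chi-1/a+o(1)}.$$
The conditional probability is thus at most $\exp(-L^c)$. Each size contributes at most $\Lambda\exp(-L^c)$, and the sum tends to zero. ∎

### 4.6 Proof of Theorem 2

We work on the events of Lemmas 2, 5 and 6, with $C_0$ large and $\eta$ small. Union bounds also give, w.h.p.,
$$|\varepsilon(A\times A')|\le\sqrt{2|A||A'|(|A|+|A'|)L}\ \text{ for all }A,A',\qquad \max_i|\varepsilon(\{i\}\times J^*)|\le\sqrt{2kL}.\tag{12}$$
A few more events of high probability are introduced below. Each holds simultaneously for all the sizes concerned.

Let $(m,n)$ be a local maximum, let $B=I\times J$ attain $T=T_{\mathbf X}(m,n)$, and put $S=X(B)$. Let $s$ and $t$ count the planted rows and columns of $B$. Deleting or adding a row cannot increase the objective. Therefore
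$$X(\{i\}\times J)\ge\frac S{2m}+\sqrt{(m-1)n}\,(\lambda-\lambda_{m-1,n})\ge\frac S{2m}\qquad(i\in I,\ m\ge2),\tag{13}$$
$$X(\{i\}\times J)\le\frac S{2m}+\sqrt{(m+1)n}\,\frac L\lambda\le\frac S{2m}+\sqrt{nL}\qquad(i\notin I,\ m<\bar m).\tag{14}$$
These use $S\ge0$, which follows from the lower bounds on $S$ in each case below. The same inequalities hold for columns.

By symmetry, assume $m\ge n$. We show that $B=I^*\times J^*$. This proves the theorem, since the global maximum over the box is a local maximum.

**Case A: $m>nL^2$.** Put $z_m=\sqrt{2\log(N/m)}$, and define $y_m$ by $N\bar\Phi(y_m)=2m$. Then
$$y_m=z_m-\frac{\log z_m+O(1)}{z_m}\ge0.99z.$$
Using one fixed column set, $S\ge m\sqrt n\,y_m$ except with probability $e^{-m/4}$. These probabilities sum to $o(1)$ over the sizes in this case.

Since $\lambda^2\le m(z_m^2+3)$, (13) shows that every row of $B$ has normalized sum at least
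$$q=(y_m+z_m)/2-C/z_m,\qquad\text{where}\quad N\bar\Phi(q)=O(m/\sqrt{z_m})=o(m).$$
For a fixed $J$, the probability that at least $m/100$ unplanted rows reach $q$ is at most $e^{-2m}$. There are at most $N^n\le e^m$ column sets, so w.h.p. $s\ge0.99m$. In particular, $m\le1.02k$ and $n\le k/2$.

At most $N^{0.021m}$ submatrices of this size have $s\ge0.99m$. W.h.p. all of them have noise sum at most $0.15\,m\sqrt n\,z$. Hence $\theta sn\ge\theta st\ge0.8S$.

Averaging (12) over $J^*\setminus J$ gives a column outside $B$ whose sum over $I$ is at least $\theta s-3\sqrt{mL}$. The column version of (14) now yields $0.3S/n\le4\sqrt{mL}$. This is impossible, since $S/n\ge m\sqrt{L/n}\ge L\sqrt{mL}$.

**Case B: $m\le nL^2$ and $\theta^2n>1600L$.** Put $P=\theta\min(m,k)\min(n,k)$. We claim that
$$\max\{m\sqrt{nL},\ n\sqrt{mL}\}\le P/40.\tag{15}$$
For $m\le k$ this is the assumption on $\theta^2n$. For $m>k$, the left side is $o(P)$, because $n>k/L^2$, $m\le k^{5/4}$, $\theta\ge1$, and $k$ exceeds every power of $L$.

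By (12) and (15), every submatrix of this size has noise sum at most $P/20$ in absolute value. So
$$0.95P\le S\le1.05P,\qquad s\ge0.9\min(m,k),\qquad t\ge0.9\min(n,k).$$

Suppose that $B\ne I^*\times J^*$. Let $A$ be a largest set among $I\setminus I^*$, $J\setminus J^*$, $I^*\setminus I$ and $J^*\setminus J$, with ties resolved in favor of the first two. The bounds just obtained are symmetric in rows and columns, so we may suppose that $A$ consists of rows. Then
$$|\varepsilon(A\times J)|\le4|A|\sqrt{nL}\le|A|\,P/(10m).$$
For $|A|\ge n/4$ this follows directly from (12). For $|A|<n/4$ we have $k\le5n/4$, and we apply (12) separately to the column sets $J^*$, $J\setminus J^*$ and $J^*\setminus J$.

If $A=I\setminus I^*$, some row of $B$ has sum at most $0.1P/m$, which contradicts (13). If $A=I^*\setminus I$, then $m<k$, and some row outside $B$ has sum at least $\theta t-0.1P/m\ge0.8P/m$. This contradicts (14). Hence $B=I^*\times J^*$.

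**Case C: $m\le nL^2$ and $\theta^2n\le1600L$.** Now $(m,n)$ is thin, both of its larger neighbors lie in the box, and $\theta/\sqrt n\ge c\sqrt\ell$.

Define $\zeta$ by $k\bar\Phi(\zeta)=L^5$. Since $\log k\gg\ell$, we have $\zeta=\kappa z-o(\sqrt\ell)$. Using one fixed set of planted columns for each $n'\le L$, w.h.p.
$$T_{\mathbf X}(m,n')\ge\theta\sqrt{mn'}+\zeta\sqrt m\qquad\text{for all } m\le L^3,\ n'\le L.\tag{16}$$

*Step 1: $B$ is mixed.* If $B$ were pure, $(m,n)$ would also be a local maximum of $f_\varepsilon$. Lemma 6 would give $m>L/(2\ell)$ and $n>(1-\eta)n_{\rm c}$. But then $T\le\bar u=(1+o(1))z\sqrt m$, and (16) gives $\theta\sqrt n\le(1-\sqrt\alpha+o(1))z$. For small $\eta$, this contradicts (3) and $\liminf\theta/\theta_{\rm u}>1$.

*Step 2: $B$ has few planted columns.* We show that
$$t\le Cm\ell/L,\qquad \Delta\le Cn\nu-c\sqrt{m\ell}.\tag{17}$$
By Lemma 5 and (9),
$$T\ge u\ge\mu-16m\ell/\mu.\tag{18}$$
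If $\Delta<-\mu/200$, then (17) follows from Lemma 2 and (18). So assume $\Delta\ge-\mu/200$, which gives $\theta\sqrt{mn}\ge0.894\mu$.

W.h.p., for every row set of size at most $L^3$, at least $k/4$ planted columns have a nonnegative noise sum over that set. Indeed, the failure probability is at most $e^{2L^4-k/8}$. So some column outside $B$ has sum at least $\theta s$. The column version of (14), together with $\lambda\mu\ge(4-o(1))L\sqrt{n(n+1)}$, gives
$$\sigma\,\theta\sqrt{mn}\le T/2+(1/4+o(1))\mu.$$
By (6), $T\le\mu+\Delta_+$. Since $\theta\sqrt{mn}=(1-\kappa)\mu+\Delta$, we obtain $\sigma\le0.84$, and so $\mathcal M\ge0.16t$.

Next we compare with the size $(m,n+1)$, using (16) and the three estimates
$$\sqrt{n+1}-\sqrt n\ge\frac{0.41}{\sqrt n},\qquad \lambda_{m,n+1}-\lambda\le\frac{(1+o(1))\mu}{4n}\le0.29\,\theta\sqrt{\frac mn},\qquad \mu-z\sqrt m\le1.2\,n\nu.$$
The last one follows from $z\sqrt m\ge\mu\sqrt{m/(m+n)}$. Local maximality yields
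$$T\ge\mu+\Delta-1.2\kappa n\nu+c\sqrt{m\ell}.\tag{19}$$

Compare (6) with $p$ times (19) plus $1-p$ times (18). The terms in $\Delta$ cancel, and $pn=\sigma t$, so
$$\nu\left[(1-\kappa)\mathcal M-1.2\kappa\sigma t\right]\le16m\ell/\mu.$$
The bracket is at least $0.04t$, which proves the first part of (17). Comparing (6) with (19) alone gives $(1-p)\Delta\le1.2\kappa n\nu-c\sqrt{m\ell}$. As $0.16\le1-p\le1$, the second part follows.

*Step 3: such submatrices do not reach the level $u$.* Since $t\ge1$, (17) gives $m\ge cL/\ell$. Then $n\nu=o(\mu)$ and $\beta\sim z$, so $\theta\sqrt n\le1.1z$.

If moreover $\tau>1/4$, then $n\le Cm\ell/L$. In that event $\beta=z+O(\ell/z)$ by (4), and $\Delta\le-c\sqrt{m\ell}$ by (17). Therefore $\theta\sqrt n+\kappa z\le y$.

These conditions involve only $(m,n,t)$. Fix a triple satisfying them and a column set $J$ with $t$ planted columns. Apply Lemma 4 to the normalized row sums of $\mathbf X$ over $J$, with $A=I^*$. Writing $w=y-\tau\theta\sqrt n$, we have
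$$\mathbb Ee^{\psi V}\le\exp\left(k\,e^{\psi^2/2-\psi w}\right).$$

If $\tau\le1/4$, take $\gamma=1$. Then $w\ge0.72z$, so the expectation is at most $e$. There are at most $e^{h_n}(nk/N)^t$ column sets. The probability that one of them reaches $u$ is thus $O(\Lambda nk/N)$.

If $\tau>1/4$, take $\psi=(1-\tau)y+\tau\kappa z$. Then $\kappa z\le\psi\le w$, so the expectation is again at most $e$. Also $\gamma\le1$ and $\gamma=1-\tau+\tau\kappa+O(1/z)$. There are at most $N^{n(1-\tau+\tau\kappa^2)}$ column sets. Since $\kappa L\ge\sqrt{L\log k}$, the probability that one of them reaches $u$ is at most
$$\exp\left(-nL\tau(\kappa-\kappa^2)+O(n\sqrt L)\right)+N^ne^{-L^4}\le e^{-\sqrt L}.$$

Both bounds sum to $o(1)$ over the at most $L^4$ triples. So w.h.p. no such submatrix reaches $u$, which contradicts (18). Case C therefore contains no local maximum. ∎

## 5 Conclusion and discussion

For sparse square submatrices in the range of Theorem 2, the multiscale scan objective becomes unimodal precisely at $\theta_{\rm u}$. The last spurious maxima to disappear have about $\frac23\log N/\log\log N$ rows and $\frac{4\sqrt2}3\sqrt{\log N/\log\log N}$ columns, or the transposed shape. These scales separate very slowly, so the results do not contradict simulations on matrices with a few hundred rows. Several questions remain.

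**Larger submatrices and boxes**: Theorem 1 holds for all $\alpha<1$, but we have proved it sharp only for $\alpha\le1/100$ and boxes of side at most $k^{5/4}$. Neither exponent is optimized. We have not treated rectangular data matrices.

**Other notions of unimodality**: The constant $9/8$ comes from the four-neighbor definition and the factor $N^2$ in the penalty. We expect other neighborhoods and penalties to change it.

**A guarantee for the search**: The golden section search may succeed without global unimodality, since it need not visit thin sizes. Theorem 3 limits any such guarantee for exact scan values. We have not shown that its bound is attained, and it does not cover the version that approximates each scan by LAS.
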